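# Polynomial-time learning of bounded-size networks from the moment matrix of their graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a ReLU network lies on an algebraic hypersurface whose degree is bounded in terms of the number of neurons. We use this to learn networks of any fixed size, at any depth, in time polynomial in the dimension and the inverse accuracy, under every isotropic log-concave input distribution. Weights and biases are arbitrary subject to a Lipschitz bound. Labels carry independent noise, and neither the input law nor the noise law is known. For arbitrary weights, earlier guarantees of this kind required one hidden layer and Gaussian inputs. For deeper networks, the known bounds were exponential in the inverse accuracy even in the Gaussian case. Our result holds for every Lipschitz multi-index model with an algebraic link of bounded degree, and it also covers smoothed subgaussian inputs. The main ingredient is a stability theorem: any normalised polynomial that is small on the graph locates the gradient of the function. A statistical query lower bound shows that the exponent of the dimension must grow exponentially with the size of the network, as ours does.

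## 1 Introduction

### Learning networks of bounded size

Let $f$ be a ReLU network on $\mathbb R^d$ with $S$ hidden units and Lipschitz constant $\Lambda$. From random labelled examples, one wants a predictor within $\varepsilon$ of $f$ in $L^2$. When $S$ grows with $d$, the task is hard under cryptographic assumptions, already for Gaussian inputs [7]. This leaves a basic question.

> For fixed $S$, can every network of size $S$ be learned in time polynomial in $d$, $\Lambda$ and $1/\varepsilon$, and can this be done without assuming Gaussian inputs?

Chen, Dou, Goel, Klivans and Meka [6] obtained polynomial time for one hidden layer, no biases and Gaussian inputs. Their exponent was improved in [9, 13]. In the same setting, time polynomial in the width as well has recently been achieved when the output weights are positive [11, 31] or few of them are negative [32].

For deep networks without biases and Gaussian inputs, Chen, Klivans and Meka [8] obtained a fixed polynomial in $d$ times a factor exponential in $\mathrm{poly}(S,\Lambda/\varepsilon)$. Diakonikolas, Iakovidis, Kane and Ren [12] replaced $S$ by the rank of the first layer, but the dependence on $1/\varepsilon$ remained exponential. General results on Gaussian multi-index models [5, 10, 12] depend on the size of certain conditional moments of the target, which would have to be bounded below uniformly over networks.

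Less is known away from the Gaussian law. Kernel methods cost time exponential in $1/\varepsilon$ [16], and the guarantees of [20] for piecewise affine regression are local. To our knowledge, the question was open for deep networks under Gaussian inputs, and for one hidden layer under general log-concave inputs.

### Implicit equations and moment matrices

Approximating a network by polynomials, or by rational functions [28], requires a degree that grows with $1/\varepsilon$. In contrast, the pair $(x,f(x))$ satisfies an exact polynomial equation of degree at most $2^S$. Such equations are accessible to linear algebra, because the kernel of the moment matrix of a measure consists of the polynomials vanishing on its support [25].

Fitting an implicit equation is an established technique. It underlies algebraic identification of switched systems [30], generalized principal component analysis [29], where the fitted polynomial is differentiated to find subspaces, and the algorithm of Arora and Ge [1]. Correcting the moment matrix for noise, and searching over unknown noise parameters, appear in [21, 17]. In [24], a function is reconstructed from the moment matrix of its graph as the degree tends to infinity.

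We keep the degree fixed, which raises two difficulties. An equation determines $f(x)$ only up to a choice of root. Moreover, the moment matrix has no uniform spectral gap, so a fitted equation need not be close to a true one. We avoid both by extracting directions from the equation without ever solving or factoring it.

### Results

(i) Write a polynomial as $Q(x,y)=\sum_j q_j(x)y^j$. We prove that if $Q$ is normalised and small on the graph of a Lipschitz algebraic function $f$, then at most points $\nabla f(x)$ is close to the span of the vectors $\nabla q_j(x)$. No separation between branches is needed (Theorem 6).

(ii) Suppose that $f$ depends on $k$ directions and satisfies an equation of degree $K$. For fixed $k$ and $K$, we learn $f$ from noisy labels in polynomial time (Theorem 9). In particular, ReLU networks of size $S$ are learnable under every isotropic log-concave law in time
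$$(d\Lambda/\varepsilon)^{2^{O(S)}}.$$
This answers the question above (Corollary 10). The weights need not be generic, positive or well conditioned.

(iii) Under the uniform law on a cube, statistical query algorithms need complexity $d^{2^{\Omega(S)}}$ (Theorem 12). Thus a fixed polynomial in $d$, as in the Gaussian results [8, 12], is impossible for such algorithms in our setting.

### Organisation of the paper

Section 2 sets up the model and treats exact equations. Section 3 states the stability theorem, Section 4 gives the algorithm and its guarantee, and Section 5 gives the lower bound. Limitations are discussed in Section 6. The proofs are in Section 7, and the Appendix verifies our assumptions on examples.

## 2 The exact case

### 2.1 Notations and definitions

We write $|x|$ and $|x|_1$ for the Euclidean and $\ell^1$ norms, $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Degrees are total degrees. A polynomial is *normalised* if its vector of coefficients has Euclidean norm one. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. Running times count operations on real numbers.

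**Definition 1.** Let $k,K\ge1$ be integers. A function $f:\mathbb R^d\to\mathbb R$ is *algebraic of degree $K$* if some nonzero polynomial $P$ of degree at most $K$ satisfies $P(x,f(x))=0$ for all $x$. The class $\mathcal A(k,K)$ consists of the $1$-Lipschitz functions that are algebraic of degree $K$ and satisfy $f=f\circ\Pi_W$ for a subspace $W$ with $1\le\dim W\le k$.

**Example 2.** A ReLU network with $S$ hidden units agrees at every point with one of at most $2^S$ affine functions $a_i$, one for each activation pattern. Take $P=\prod_i(y-a_i(x))$. After division by a bound on its Lipschitz constant, the network belongs to $\mathcal A(S+1,2^S)$. Biases and skip connections are allowed.

**Example 3.** Let a $1$-Lipschitz function be computed from $k$ affine forms and real constants by $S$ operations among $+$, $\times$, $\div$, $\sqrt{\ }$ and $\max$. By quantifier elimination [4], its graph in $W\times\mathbb R$ is described by sign conditions on polynomials whose number and degrees are bounded in terms of $k$ and $S$. The graph has empty interior, so the product of the nonzero polynomials in this description vanishes on it. Hence the function lies in $\mathcal A(k,K)$ with $K=K(k,S)$. This covers Lipschitz networks of bounded size with max-pooling, multiplicative gates or normalised hidden layers.

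We observe independent copies of $(X,Y)$, where
$$Y=f(X)+\xi,$$
$X$ has a density $\rho$, and $\xi$ is centred and independent of $X$. By Rademacher's theorem, $\nabla f(X)$ exists almost surely.

### 2.2 Moment matrix and coefficient spaces

Let $v(x,y)$ be the vector of monomials of degree at most $K$. Its length $N$ is at most $(d+2)^K$. The moment matrix of the graph is
$$M=\mathbb E\big[v(X,f(X))\,v(X,f(X))^{T}\big].$$
Identifying polynomials with their coefficient vectors, we have $Q^TMQ=\|Q(X,f(X))\|_2^2$. So $M$ is positive semidefinite, and it is singular when $f$ is algebraic of degree $K$.

For $Q(x,y)=\sum_{j=0}^Kq_j(x)y^j$ of degree at most $K$, define the *coefficient space*
$$V_Q(x)=\operatorname{span}\{\nabla q_0(x),\dots,\nabla q_K(x)\}.$$
Its dimension is at most $K$, because $q_K$ is constant. It can be computed without knowing $f(x)$.

Set
$$G_j(x)=\frac1{j!}\,\partial_y^jQ(x,f(x))=\sum_{l\ge j}\binom lj q_l(x)f(x)^{l-j},\qquad 0\le j\le K. \tag{1}$$
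Where $f$ is differentiable, the chain rule gives $\nabla G_j-(j+1)G_{j+1}\nabla f\in V_Q$. Projecting onto the orthogonal complement of $V_Q$ yields
$$|G_{j+1}(x)|\;\operatorname{dist}\big(\nabla f(x),V_Q(x)\big)\le|\nabla G_j(x)|,\qquad 0\le j<K. \tag{2}$$

**Lemma 4.** If $f$ is Lipschitz, $Q\neq0$ and $Q(X,f(X))=0$ almost surely, then $\nabla f(X)\in V_Q(X)$ almost surely.

*Proof.* Almost surely, $G_0(X)=0$ and $Q(X,\cdot)$ is not the zero polynomial. So there is $j<K$ with $G_j(X)=0\ne G_{j+1}(X)$. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set, and (2) gives the claim. ∎

## 3 The approximate case

### 3.1 Absence of a spectral gap

Noisy data only provide a polynomial that is small on the graph, and such a polynomial can be far from $\ker M$. For example, take Gaussian inputs and $f(x)=(x_1-a)_+$ with $a$ large. Then $Q=y$ is very small on the graph, although it misses one branch entirely. Nearly coincident branches cause a similar problem. We therefore need a version of Lemma 4 that applies to every normalised polynomial with small residual.

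### 3.2 Assumption and stability result

**Assumption 5.** There is $B\ge1$ such that:

1. $|f(0)|\le B$, $\|\xi\|_{4K}\le B$, and $\|\langle u,X\rangle\|_{4K}\le B$ for every unit vector $u$;
2. for each coordinate vector $e_i$,
$$\int_{e_i^\perp}\operatorname*{ess\,sup}_{t\in\mathbb R}\rho(x+te_i)\,dx\le Bd.$$

The second condition is a weak form of bounded variation of the density.

**Theorem 6.** Let $f$ be $1$-Lipschitz and algebraic of degree $K$, and let Assumption 5 hold. Let $0<\eta<1$ and $H\ge50d^2BK^4/\eta$. If a normalised polynomial $Q$ of degree at most $K$ satisfies
$$\|Q(X,f(X))\|_2\le H^{-8K},$$
then
$$\mathbb P\big(\operatorname{dist}(\nabla f(X),V_Q(X))>\eta\big)\le\eta .$$

The proof is in Section 7.1. Bézout's theorem limits the oscillations of $G_j$ along lines, so $|\nabla G_j|$ is rarely much larger than $|G_j|$. At a point where $\nabla f$ is far from $V_Q$, inequality (2) then passes smallness from $G_0$ to all the other $G_j$. This is incompatible with the normalisation of $Q$.

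## 4 Learning from a finite sample

### 4.1 Main assumption and examples

Gradients control a function only if one can move between typical inputs without crossing regions of negligible mass. We require this in the subspace $W$ of Definition 1 alone.

**Assumption 7.** Let $Z,Z'$ be independent copies of $\Pi_WX$, and let $T$ be independent of them and uniform on $[0,1]$. There is $\kappa\in(0,1]$ such that, for every Borel set $A\subset W$,
$$\mathbb P\big((1-T)Z+TZ'\in A\big)\le B\,\mathbb P(Z\in A)^\kappa .$$

**Proposition 8.** The conditions on $X$ in Assumptions 5 and 7 hold for every $W$ of dimension at most $k$ in the following cases.

- **(a)** $X$ is log-concave with mean zero and identity covariance. One can take $B=CK$ and $\kappa=1/(k+1)$.
- **(b)** $X=X_0+\sigma X_1$, where $0<\sigma\le1$, $X_1$ is standard Gaussian and independent of $X_0$, and $\mathbb E\exp(\langle u,X_0\rangle^2)\le2$ for all unit $u$. One can take $B=Ke^{Ck/\sigma^2}$ and $\kappa=c\sigma^2$.
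- **(c)** The density of $X$ is within a factor $a\ge1$ of a density that satisfies the conditions with $(B,\kappa)$. One can take $(a^3B,\kappa)$.

### 4.2 The algorithm

The learner knows $d,k,K,B,\kappa$ and $\varepsilon$. Define
$$\Gamma=\Big\lceil\frac{100kKB}{\varepsilon}\Big\rceil,\qquad \gamma=\Gamma^{-30kK/\kappa},\qquad m=\Big\lceil\frac{100k^2}{\gamma^2}\Big\rceil,\qquad J=\Gamma^{4kK},$$
$$\eta=\frac1{100dm},\qquad H=\frac{50d^2BK^4}{\eta},\qquad\delta=H^{-8K},\qquad\zeta=H^{-21K}.$$

*Noise correction.* For $b=(b_0,\dots,b_{2K})$, define a linear operator on polynomials of degree at most $2K$ by
$$D_b(x^\alpha y^l)=x^\alpha\sum_{i\le l}\binom li b_i\,y^{l-i}.$$
Let $b^*$ be the solution of the triangular system
$$b^*_0=1,\qquad\sum_{i\le l}\binom li b^*_i\,\mathbb E\xi^{l-i}=0\quad(1\le l\le2K). \tag{3}$$
If the first $2K$ moments of $\xi$ are known, let $\mathcal B=\{b^*\}$. Otherwise let
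$$\mathcal B=\{1\}\times\big(\zeta\mathbb Z\cap[-H^{2K},H^{2K}]\big)^{2K}.$$

*Histograms.* Given a subspace $U$ of dimension $r\le kK$, fix orthonormal coordinates on it and tile $[-\Gamma^2,\Gamma^2)^r$ by half-open cubes of side $1/\Gamma$. The preimages of these cubes under $\Pi_U$ are called *cells*. There are $(2\Gamma^3)^r\le J$ of them. Let $\mathcal H_U$ be the set of functions that are constant on each cell, bounded by $\Gamma^2$ in absolute value, and zero outside the cells.

The three steps below use independent samples.

1. **Fit equations.** Draw $n=\lceil H^{49K}\rceil$ examples. For each $b\in\mathcal B$, apply $D_b$ entrywise and form
$$\widehat M_b=\frac1n\sum_{i=1}^n\big(D_b(vv^T)\big)(X_i,Y_i).$$
Compute a normalised $Q_b$ with $Q_b^T\widehat M_bQ_b\le\lambda_{\min}(\widehat M_b)+\delta^2/3$.

2. **List subspaces.** Draw $m$ inputs $x_1,\dots,x_m$. For each $b\in\mathcal B$ and each $I\subset\{1,\dots,m\}$ of size $k$, form
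$$U_{b,I}=\sum_{i\in I}V_{Q_b}(x_i).$$
There are at most $L=|\mathcal B|m^k$ such subspaces, each of dimension at most $kK$.

3. **Regress.** Draw $n'=\lceil100LJ^3\Gamma^{12}H^2\rceil$ examples. Return a least squares minimiser $\widehat h$ over the union of the classes $\mathcal H_{U_{b,I}}$.

### 4.3 Main result

**Theorem 9.** Let $f\in\mathcal A(k,K)$, let Assumptions 5 and 7 hold, and let $0<\varepsilon\le1/2$. With probability at least $9/10$, the output satisfies $\|\widehat h(X)-f(X)\|_2\le\varepsilon$. The sample size and running time are at most
$$d^{O(K^2)}\,(kKB/\varepsilon)^{O(kK(k+K^2)/\kappa)}.$$
If the first $2K$ moments of the noise are known, they are at most
$$d^{O(K)}\,(kKB/\varepsilon)^{O(kK(k+K)/\kappa)}.$$

The proof is in Section 7.2. Dividing the labels by $\Lambda$ and applying Example 2 and Proposition 8(a) gives the announced consequence.

**Corollary 10.** Let $f$ be a ReLU network with $S\ge1$ hidden units, of any depth and with biases. Let $X$ have an unknown isotropic log-concave law, and let $\xi$ have an unknown centred law. Suppose that $\Lambda\ge1$ bounds the Lipschitz constant of $f$, $|f(0)|$ and $\|\xi\|_{2^{S+2}}$. Then, with probability at least $9/10$, $f$ can be learned to $L^2$ error $\varepsilon\le1/2$ in time $(d\Lambda/\varepsilon)^{2^{O(S)}}$.

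The time is likewise polynomial for the architectures of Example 3 at fixed size, and for the smoothed inputs of Proposition 8(b) at fixed $\sigma$. Some dependence on the Lipschitz constant is unavoidable [8]. The next example shows why the method needs Assumption 7.

**Example 11.** Let $f(x)=\min\{1,\langle w_1,x\rangle_+,\langle w_2,x\rangle_+\}$ with unit vectors $w_1,w_2$, and let $X$ be supported where $f\in\{0,1\}$. Then $Q=y(y-1)$ vanishes on the data, and $V_Q=\{0\}$. This correctly reports that $\nabla f(X)=0$, but says nothing about $w_1$ and $w_2$. The remaining task is to learn an intersection of two halfspaces with a margin.

## 5 Lower bound on the exponent

A statistical query of tolerance $\tau$ submits a function $\psi:\mathbb R^d\times\mathbb R\to[-1,1]$ and receives a number within $\tau$ of $\mathbb E\psi(X,Y)$. Our algorithm sees the labels only through averages of functions with second moment at most $H^{4K}$, which after truncation are statistical queries. When the input law is known, the points in Step 2 can be drawn without the oracle.

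The following bound combines the parity argument of [3] with periodic ridge functions, as in [26], and the sawtooth networks of [27].

**Theorem 12.** Let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$, let $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $1\le s\le d$. There is a family of $\sqrt s$-Lipschitz functions with values in $[0,1/2]$ that has the following properties.

- Each member depends on one direction and is algebraic of degree $2s+1$. If $s=2^j$, it is a ReLU network with $3(j+1)$ hidden units.
- An algorithm that learns each member to $L^2$ error $1/10$ with probability $2/3$, using at most $q$ queries of tolerance $\tau$, satisfies
$$\frac q{\tau^2}\ge5\sigma\Big(\frac23\binom ds-1\Big).$$

Fix $s$ and $\sigma$ and let $d$ grow. Among statistical query algorithms, the optimal exponent of $d$ is then $2^{\Theta(S)}$ for networks of size $S$. It is $\Theta(K)$ for algebraic links of degree $K$ with known noise law.

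## 6 Discussion: scope of the result

The exponents are large, and we make no claim of practical efficiency. The predictor is a histogram rather than a network. Independence of the noise is used in Step 1, so the result does not cover agnostic learning.

Two quantitative questions remain. When the noise law is unknown, our bounds on the exponent of $d$ are of orders $K$ and $K^2$. For Gaussian inputs, Theorem 12 does not apply, and a fixed polynomial in $d$ might be compatible with polynomial dependence on $1/\varepsilon$.

## 7 Proofs

We use two consequences of Assumption 5. For every subspace $U$, Minkowski's inequality gives
$$\|\Pi_UX\|_{4K}\le B\sqrt{\dim U}. \tag{4}$$
For every nonnegative Borel function $\varphi$, Fubini's theorem gives
$$\mathbb E\varphi(X)\le Bd\;\operatorname*{ess\,sup}_{x\in e_i^\perp}\int_{\mathbb R}\varphi(x+te_i)\,dt. \tag{5}$$

### 7.1 Stability, proof of Theorem 6

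Part (a) of the next lemma is an elementary analogue of an inequality of Kane [19] for Gaussian polynomials. Part (b) extends it to polynomials evaluated on an algebraic graph.

**Lemma 13.** Let $f$ and $X$ be as in Theorem 6.

**(a)** For every polynomial $p$ on $\mathbb R^d$ of degree at most $K$, and every $H>0$,
$$\mathbb P\big(|\partial_ip(X)|>H|p(X)|\big)\le2dBK^2/H.$$

**(b)** Let $G(x)=R(x,f(x))$, where $R$ is a polynomial of degree at most $K$. For all $a,\delta>0$,
$$\mathbb E\left[\frac{|\nabla G(X)|}{|G(X)|+\delta}\,\mathbf 1_{\{|G(X)|\le a\}}\right]\le2d^2BK^2\log(1+a/\delta).$$

*Proof.* (a) Let $g$ be the restriction of $p$ to a line parallel to $e_i$. If $g$ is constant, the event does not occur on this line. Otherwise $g'/g=\sum_l(t-z_l)^{-1}$, where the $z_l$ are the at most $K$ complex roots of $g$. So $|g'(t)|>H|g(t)|$ forces $t$ to lie within $K/H$ of a root. Such $t$ form a set of length at most $2K^2/H$. Apply (5).

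(b) For almost every $x\in e_i^\perp$, the bivariate polynomial $p(t,y)=P(x+te_i,y)$ is nonzero. Fix such an $x$, and put $r(t,y)=R(x+te_i,y)$ and $g(t)=G(x+te_i)$.

If $g(t)=u$, then $(t,f(x+te_i))$ is a common zero of $p$ and $r-u$. An irreducible factor of $p$ divides $r-u$ for at most one value of $u$. For all but finitely many $u$, the two polynomials are therefore coprime, and Bézout's theorem gives $\#\{t:g(t)=u\}\le K^2$.

Since $g$ is locally Lipschitz, the area formula [14] states that
$$\int w(g(t))\,|g'(t)|\,dt=\int w(u)\,\#\{t:g(t)=u\}\,du$$
for every nonnegative Borel $w$. With $w(u)=\mathbf 1_{\{|u|\le a\}}/(|u|+\delta)$, the right side is at most $2K^2\log(1+a/\delta)$. Apply (5), and sum over $i$ using $|\nabla G|\le\sum_i|\partial_iG|$. ∎

*Proof of Theorem 6.* Put $\delta=H^{-8K}$.

Some coefficient of $Q$ has absolute value at least $N^{-1/2}$. Let $q$ be the polynomial among $q_0,\dots,q_K$ that contains it. Choose a multi-index $\alpha$ maximising $H^{|\alpha|}|\partial^\alpha q(0)|$. Then $|\alpha|\le K$ and
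$$|\partial^\alpha q(0)|\ge H^{-K}N^{-1/2},\qquad|\partial^{\alpha+\nu}q(0)|\le H^{-|\nu|}\,|\partial^\alpha q(0)|\quad\text{for all }\nu. \tag{6}$$
Fix a chain $p_0=q,\ p_1,\dots,\ p_{|\alpha|}=\partial^\alpha q$ in which each term is a first partial derivative of the preceding one.

**Four events.** Consider the following conditions.

- $E_1$: $\;1+|X|_1+|f(X)|\le H/3$.
- $E_2$: $\;|G_0(X)|\le H\delta$.
- $E_3$: $\;|p_{l+1}(X)|\le H|p_l(X)|$ for all $l<|\alpha|$.
- $E_4$: $\;|\nabla G_j(X)|\le H^2(|G_j(X)|+\delta)$ for every $j<K$ such that $|G_j(X)|\le H^{2K}$.

The variable in $E_1$ has mean at most $4dB$, so $E_1$ fails with probability at most $12dB/H$. Markov's inequality bounds the failure probability of $E_2$ by $1/H$. Lemma 13(a) bounds that of $E_3$ by $2dBK^3/H$. Lemma 13(b) and Markov's inequality bound that of $E_4$ by
$$\frac{2d^2BK^3\log(1+H^{10K})}{H^2}\le\frac{22d^2BK^4}{H}.$$
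The sum is at most $37d^2BK^4/H\le\eta$.

Now fix a point $x$ at which $f$ is differentiable and all four conditions hold. It suffices to show that $\operatorname{dist}(\nabla f(x),V_Q(x))\le\eta$.

**The values $G_j(x)$ are not all small.** Taylor's formula, (6) and $E_1$ give
$$|\partial^\alpha q(x)-\partial^\alpha q(0)|\le\big(e^{|x|_1/H}-1\big)|\partial^\alpha q(0)|\le\tfrac12|\partial^\alpha q(0)|.$$
By $E_3$,
$$|q(x)|\ge H^{-K}|\partial^\alpha q(x)|\ge\tfrac12H^{-2K}N^{-1/2}\ge H^{-3K}.$$
On the other hand, $Q(x,y)=\sum_jG_j(x)(y-f(x))^j$. Comparing coefficients of $y$ gives
$$|q(x)|\le(K+1)(1+|f(x)|)^K\max_j|G_j(x)|\le H^K\max_j|G_j(x)|.$$
Hence
$$\max_j|G_j(x)|\ge H^{-4K}. \tag{7}$$

**Propagation of smallness.** Since $Q$ is normalised, $|q_l(x)|\le(1+|x|_1)^K$. By (1) and $E_1$,
$$|G_j(x)|\le(K+1)(H/3)^{2K}\le H^{2K}.$$
So the inequality in $E_4$ holds for every $j<K$.

Suppose that $\operatorname{dist}(\nabla f(x),V_Q(x))>\eta$. Then (2) gives
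$$|G_{j+1}(x)|+\delta\le\Big(\frac{H^2}\eta+1\Big)\big(|G_j(x)|+\delta\big)\le\frac{H^3}2\big(|G_j(x)|+\delta\big).$$
Starting from $E_2$, we obtain for all $j\le K$
$$|G_j(x)|+\delta\le(H^3/2)^K\cdot2H\delta\le H^{4K}\delta=H^{-4K}.$$
As $\delta>0$, this contradicts (7). ∎

### 7.2 Learning from a finite sample, proof of Theorem 9

The parameters are those of Section 4.2.

**Lemma 14.** With probability at least $49/50$, some $b\in\mathcal B$ satisfies $\|Q_b(X,f(X))\|_2\le\delta$.

*Proof.* For $t\in\mathbb R$ and $l\le2K$, system (3) gives
$$\mathbb E\sum_i\binom lib_i^*(t+\xi)^{l-i}=\sum_{j}\binom ljt^{l-j}\sum_{i\le j}\binom jib^*_i\,\mathbb E\xi^{j-i}=t^l.$$
Conditioning on $X$ and using the independence of $\xi$, we get $\mathbb E\widehat M_{b^*}=M$.

We claim that $|b_l^*|\le l!\,(2B)^l$. This follows by induction from (3), since
$$\frac{|b_l^*|}{l!}\le\sum_{i<l}\frac{(2B)^iB^{l-i}}{(l-i)!}\le(e^{1/2}-1)(2B)^l.$$
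In particular $|b_l^*|\le H^{2K}$. So $\mathcal B$ contains a vector $b$ with $|b_l|\le H^{2K}$ and $|b_l-b_l^*|\le\zeta$ for all $l$.

By (4), $\|1+|X|+|Y|\|_{4K}\le5B\sqrt d\le H$. There are at most $H^{2K}$ monomials of degree at most $2K$ in $(X,Y)$. Each has mean at most $H^{2K}$ in absolute value and variance at most $H^{4K}$. By Chebyshev's inequality, all their empirical means are accurate to $\zeta$, except with probability $H^{6K}/(n\zeta^2)\le1/50$.

On this event, each entry of $\widehat M_b-M$ is at most $2\cdot4^KH^{2K}\zeta\le H^{3K}\zeta$ in absolute value. Therefore
$$\|\widehat M_b-M\|_{\rm op}\le NH^{3K}\zeta\le H^{-17K}\le\delta^2/3.$$
Since $\lambda_{\min}(M)=0$,
$$Q_b^TMQ_b\le\lambda_{\min}(\widehat M_b)+2\delta^2/3\le\delta^2.\qquad∎$$

Condition on this event and fix such a $b$. The next proof uses a barycentric spanner [2] and the compression argument of [22].

**Lemma 15.** With probability at least $49/50$ over $x_1,\dots,x_m$, one of the subspaces $U=U_{b,I}$ satisfies
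$$\mathbb P\big(\operatorname{dist}(\nabla f(X),U)>k\eta\big)\le\gamma. \tag{8}$$

*Proof.* Put $g_i=\nabla f(x_i)\in W$. By Theorem 6, with probability at least $1-m\eta\ge99/100$, every $g_i$ is within $\eta$ of $V_{Q_b}(x_i)$. In that case every point of
$$C_I=\Big\{\sum_{i\in I}t_ig_i:\ |t_i|\le1\Big\}$$
is within $k\eta$ of $U_{b,I}$.

Some $C_I$ with $|I|=k$ contains all of $g_1,\dots,g_m$. To see this, choose among the $g_i$ a basis of their span with maximal volume. It has at most $k$ elements, and by Cramer's rule every $g_i$ has coordinates in $[-1,1]$ in this basis. Add arbitrary indices to reach size $k$.

Now fix $I$ and condition on $(x_i)_{i\in I}$. If $\mathbb P(\nabla f(X)\notin C_I)>\gamma$, then $C_I$ contains the other $m-k$ gradients with probability at most $e^{-\gamma(m-k)}$. The probability that both things happen for some $I$ is therefore at most $m^ke^{-\gamma(m-k)}$. This is less than $1/100$, because
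$$k\log m\le k\sqrt m\le\gamma m/10,\qquad m-k\ge0.99\,m,\qquad\gamma m\ge100.$$
Outside the two exceptional events, the set $I$ of the previous paragraph satisfies (8). ∎

**Lemma 16.** Put $\omega=\varepsilon/100$. If $\dim U\le kK$ and (8) holds, then some $h\in\mathcal H_U$ satisfies $\|h(X)-f(X)\|_2\le4\omega$.

*Proof.* We repeatedly use $kKB\le\omega\Gamma$ and $1/\Gamma\le\omega$. Let $\mu$ be the law of $X$, and let $\bar f$ be $f$ clipped to $[-\Gamma^2,\Gamma^2]$. By (4), $\|f(X)\|_4\le2B\sqrt k\le2\omega\Gamma$, so
$$\|f(X)-\bar f(X)\|_2^2\le\frac{\mathbb Ef(X)^4}{\Gamma^4}\le16\omega^4\le\omega^2. \tag{9}$$

Call a cell *heavy* if its mass is at least $\theta=1/(J\Gamma^6)$. Let $h$ equal the conditional mean of $\bar f$ on each heavy cell, and zero elsewhere. We bound $\|\bar f(X)-h(X)\|_2^2$ region by region.

**Outside the heavy cells.** A point that lies in no cell has $|\Pi_Ux|\ge\Gamma^2$. By (4), these points have mass at most $(\omega\Gamma)^4/\Gamma^8$, so they contribute at most $\omega^4$. The cells that are not heavy contribute at most $J\theta\Gamma^4\le\omega^2$.

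**On the heavy cells.** Let $X'$ be an independent copy of $X$, and put $\Delta=X'-X$. Since clipping is a contraction, the heavy cells $F$ contribute at most
$$\Sigma=\sum_{F}\frac1{2\mu(F)}\,\mathbb E\big[(f(X')-f(X))^2\,\mathbf 1_{\{X,X'\in F\}}\big].$$

Call a point *bad* if $f$ is not differentiable there or its gradient is farther than $k\eta$ from $U$. Whether $x$ is bad depends only on $\Pi_Wx$. Let $\beta$ be the fraction of $t\in[0,1]$ for which $X+t\Delta$ is bad. By (8) and Assumption 7, $\mathbb E\beta\le B\gamma^\kappa$.

The function $t\mapsto f(X+t\Delta)$ is $|\Pi_W\Delta|$-Lipschitz. At points that are not bad, its derivative is at most $|\Pi_U\Delta|+k\eta|\Delta|$ in absolute value. When $X$ and $X'$ share a cell, it follows that
$$|f(X')-f(X)|\le\frac{\sqrt{kK}}\Gamma+k\eta|\Delta|+\beta\,|\Pi_W\Delta|.$$
Moreover,
$$\mathbb E\big[|\Delta|^2\mathbf 1_{\{X,X'\in F\}}\big]\le2\mu(F)\,\mathbb E\big[|X|^2\mathbf 1_{\{X\in F\}}\big].$$
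Squaring and summing over the heavy cells gives
$$\Sigma\le\frac32\left(\frac{kK}{\Gamma^2}+2k^2\eta^2dB^2+\frac1\theta\,\mathbb E\big[\beta^2|\Pi_W\Delta|^2\big]\right).$$
The first term in the bracket is at most $\omega^2$. So is the second, because $\eta=1/(100dm)$ and $m\ge\Gamma$. For the third, the Cauchy–Schwarz inequality, $\beta\le1$ and (4) give
$$\frac1\theta\,\mathbb E\big[\beta^2|\Pi_W\Delta|^2\big]\le\Gamma^{4kK+6}\,(B\gamma^\kappa)^{1/2}\,4kB^2\le\Gamma^{4kK+9-15kK}\le\omega^2.$$

Altogether $\|\bar f(X)-h(X)\|_2^2\le\omega^4+\omega^2+\frac92\omega^2\le9\omega^2$. Combining this with (9) proves the lemma. ∎

*Proof of Theorem 9.* Condition on the events of Lemmas 14 and 15.

Consider the at most $2LJ$ variables $\mathbf 1_F(X)$ and $Y\mathbf 1_F(X)$, where $F$ ranges over the cells of all listed subspaces. Each has variance at most $H^2$. By Chebyshev's inequality and the choice of $n'$, with probability at least $49/50$ all their empirical means are accurate to $1/(J\Gamma^6)$.

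Least squares minimises the empirical version of
$$\mathcal R(h)=\mathbb E\big[h(X)^2-2Yh(X)\big]=\|h(X)-f(X)\|_2^2-\|f(X)\|_2^2.$$
For every candidate $h$, the empirical and true values differ by at most
$$J\,\frac{\Gamma^4+2\Gamma^2}{J\Gamma^6}\le3\omega^2.$$
Lemma 16 now gives
$$\|\widehat h(X)-f(X)\|_2^2\le16\omega^2+6\omega^2\le\varepsilon^2.$$
The total failure probability is at most $3/50$.

It remains to count operations. Step 1 solves $|\mathcal B|$ symmetric eigenvalue problems approximately, each of size, norm and inverse accuracy $H^{O(K)}$. Step 2 is linear algebra. In Step 3, the minimiser over a single class $\mathcal H_U$ is given by the clipped empirical mean of $Y$ in each cell. The total cost is thus polynomial in $H^K$, $|\mathcal B|$, $m^k$ and $J$. Finally,
$$\Gamma=(kKB/\varepsilon)^{O(1)},\qquad m=\Gamma^{O(kK/\kappa)},\qquad H=d^3\,\Gamma^{O(kK/\kappa)},$$
and $|\mathcal B|$ is either $H^{O(K^2)}$ or $1$. This gives the two stated bounds. ∎

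### 7.3 Lower bound, proof of Theorem 12

**Construction.** For $A\subset\{1,\dots,d\}$ of size $s$, put
$$u_A(x)=\sum_{i\in A}\frac{x_i+\sqrt3}{2\sqrt3},\qquad f_A(x)=\operatorname{dist}(u_A(x),\mathbb Z)\,\mathbf 1_{\{0\le u_A(x)\le s\}}.$$
This function is $\sqrt s$-Lipschitz, depends on one direction, and agrees everywhere with one of $2s+1$ affine functions.

The tent map $g(t)=2t_+-4(t-\frac12)_++2(t-1)_+$ uses three ReLU units. Its $(j+1)$-fold iterate equals $2\operatorname{dist}(2^jt,\mathbb Z)$ on $[0,1]$ and zero elsewhere. For $s=2^j$, we therefore have $f_A=\frac12g^{\circ(j+1)}(u_A/s)$.

**Orthogonality.** Each $f_A(X)$ is uniform on $[0,1/2]$. If $A\neq A'$, pick $i\in A\setminus A'$. Given the other coordinates, $u_A(X)$ is uniform modulo one. Hence $f_A(X)$ and $f_{A'}(X)$ are independent, and
$$\|f_A(X)-f_{A'}(X)\|_2^2=\tfrac1{24}>\big(\tfrac2{10}\big)^2. \tag{10}$$

Let $\phi$ be the density of $\xi$, and let $p(y)=\mathbb E\phi(y-f_A(X))$, which does not depend on $A$. Under a reference law $\mathbb P_0$, let $X$ keep its distribution and let $Y$ be independent of $X$ with density $p$. The law of the examples for target $f_A$ has likelihood ratio
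$$\ell_A(x,y)=\phi(y-f_A(x))/p(y)$$
with respect to $\mathbb P_0$. Pairwise independence shows that the functions $\ell_A-1$ are orthogonal in $L^2(\mathbb P_0)$. Also,
$$\mathbb E_0\ell_A^2=\int\frac{\mathbb E\,\phi(y-f_A(X))^2}{p(y)}\,dy\le\int\sup_{0\le t\le1/2}\phi(y-t)\,dy=1+\frac1{2\sigma\sqrt{2\pi}}.$$
So each $\ell_A-1$ has squared norm at most $1/(5\sigma)$. By Bessel's inequality, for any query $\psi$, at most $1/(5\sigma\tau^2)$ sets $A$ satisfy $|\mathbb E_0[\psi(\ell_A-1)]|>\tau$.

**Counting.** Let the oracle answer $\mathbb E_0\psi$ whenever this is a valid answer. Fix the random seed of the algorithm. For all but $q/(5\sigma\tau^2)$ targets, the transcript is the same as under $\mathbb P_0$, and hence so is the output. By (10), this output is within $1/10$ of at most one target. Averaging over the seed gives
$$\frac23\binom ds\le1+\frac q{5\sigma\tau^2}.\qquad∎$$

## Appendix: proof of Proposition 8

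Let $r=\dim W\le k$, and let $p$ be the density of $Z=\Pi_WX$. Put $Z_t=(1-t)Z+tZ'$. For a Borel set $A\subset W$, write $\pi_A=\mathbb P(Z\in A)$. In the choices of parameters below, the case $\pi_A=0$ follows by taking a limit.

### A.1 Log-concave laws

We use three standard facts about an isotropic log-concave density $\rho$.

- Its marginals are log-concave [23].
- For unit $u$ and $q\ge1$, $\|\langle u,X\rangle\|_q\le Cq$ [23].
- There is an absolute $c_0>0$ such that $\rho(z)\ge c_0^d\sup\rho$ whenever $|z|\le1/9$. This combines $\rho(z)\ge2^{-9d|z|}\rho(0)$ [23, Theorem 5.14] with $\rho(0)\ge e^{-d}\sup\rho$ [15].

The second fact gives the moment condition.

For the density condition, let $\lambda=1/(2d)$. For $x\in e_i^\perp$, $t\in\mathbb R$ and $|u|\le1/9$, log-concavity gives
$$\rho\big((1-\lambda)(x+te_i)+\lambda ue_i\big)\ge\rho(x+te_i)^{1-\lambda}\rho(ue_i)^\lambda\ge\sqrt{c_0}\,\rho(x+te_i).$$
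As $u$ varies, the argument on the left covers a segment of length $1/(9d)$. The marginal density $\bar\rho$ on $e_i^\perp$ therefore satisfies
$$\bar\rho((1-\lambda)x)\ge\frac{\sqrt{c_0}}{9d}\,\sup_t\rho(x+te_i).$$
Integrating in $x$ and using $(1-\lambda)^{-(d-1)}\le2$ bounds the integral in Assumption 5 by $18d/\sqrt{c_0}$.

For Assumption 7, put $z_t=(1-t)z+tz'$. Log-concavity gives $p(z_t)\ge\min\{p(z),p(z')\}$, and hence
$$p(z)p(z')\le p(z_t)\,\big(p(z)+p(z')\big).$$
Multiply by $\mathbf 1_A(z_t)$ and integrate. A linear change of variable in each term yields
$$\mathbb P(Z_t\in A)\le\big(t^{-r}+(1-t)^{-r}\big)\pi_A.$$
For $0<\theta\le1$, it follows that $\mathbb P(Z_T\in A)\le2\theta+2\theta^{-k}\pi_A$. The choice $\theta=\pi_A^{1/(k+1)}$ gives the bound $4\pi_A^{1/(k+1)}$.

### A.2 Smoothed subgaussian laws

The vector $X$ is subgaussian with an absolute constant. This gives the moment condition and, by a net argument on the unit sphere of $W$, the tail bound $\mathbb P(|Z|>R)\le e^{Ck-cR^2}$.

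The integral in Assumption 5 is convex in $\rho$ and equals $1/(\sigma\sqrt{2\pi})$ for every translate of the density of $\sigma X_1$. So it is at most this value for $X$.

Since $\mathbb E|\Pi_WX_0|^2\le k$, we have $|\Pi_WX_0|^2\le2k$ with probability at least $1/2$. Hence, for $|z|\le R$,
$$p(z)\ge\tfrac12(2\pi\sigma^2)^{-r/2}e^{-(R^2+2k)/\sigma^2}.$$
The variable $Z_t$ has an independent Gaussian component of variance at least $\sigma^2/2$ in each direction. Its density is therefore at most $(\pi\sigma^2)^{-r/2}$. Splitting $A$ at radius $R$ gives
$$\mathbb P(Z_t\in A)\le2e^{Ck-cR^2}+2^{1+k/2}e^{(R^2+2k)/\sigma^2}\pi_A.$$
With $R^2=\frac12\sigma^2\log(1/\pi_A)$, and after adjusting the absolute constants, the right side is at most $e^{Ck/\sigma^2}\pi_A^{c\sigma^2}$.

### A.3 Comparable densities

Changing the density by a factor of at most $a$ multiplies the bounds in Assumption 5 by at most $a$. In Assumption 7, the probability on the left grows by a factor of at most $a^2$, and the one on the right shrinks by a factor of at most $a$. Since $\kappa\le1$, the constant $a^3B$ suffices. ∎
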